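# Algorithms and Hardness for Bayesian Active Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian form of offline active learning on graphs. Labels are drawn from the Gaussian field of a weighted graph, and one selects $k$ vertices so as to leave little posterior variance. Earlier guarantees on general graphs use extra labels, bound only the decrease in variance, or lose a factor that grows with the instance. We prove that $k$ randomly selected labels are as informative as any $k$ linear measurements, up to an absolute constant and at every vertex. The optimal total variance is therefore within a constant of $\sum_{i>k}1/\lambda_i$, where the $\lambda_i$ are the Laplacian eigenvalues. We obtain constant-factor approximations without resource augmentation for every $\ell_p$ norm of the variances, even with noisy labels. Some constant loss is necessary unless P = NP, and for the binary Ising prior even an exponential approximation is NP-hard.

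## 1. Introduction

In offline active learning on a graph $G=(V,E,w)$ with $n$ vertices, a learner buys the labels of $k$ vertices and predicts the rest. The labeling $y$ is presumed smooth, meaning that its energy

$$\mathcal E(y)\stackrel{\text{def}}{=}\sum_{\{u,v\}\in E}w(u,v)\,(y(u)-y(v))^2$$

is small. For binary labels this is the weight of a cut. Guillory & Bilmes (2009) treat smoothness as a worst-case promise and derive a selection objective $\Psi$. Cohen-Addad, Lattanzi & Meierhans (2025) match its optimum using $O(k\log n)$ labels, and ask what can be done with only $k$. John, Meierhans & Probst Gutenberg (2026) answer with an $\tilde O(\log^{1.5}n)$-approximation.

We ask the same question for the older, Bayesian reading of smoothness (Zhu et al., 2003). Here $y\in\mathbb R^V$ has density proportional to $\exp(-\mathcal E(y)/2)$. Once a set $L$ is labeled, the best predictor is harmonic interpolation. Its mean squared error at $v$ is the effective resistance $R(v,L)$ between $v$ and $L$. The standard objective is

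$$\min_{|L|\le k}\ \sum_{v\in V}R(v,L).$$

It is called V-optimality in active learning (Ji & Han, 2012), leader selection in control (Patterson & Bamieh, 2010), and current-flow group closeness in network analysis (Li et al., 2019). To our knowledge, the best approximation ratio with $k$ labels was $O(k)$.

Our main result compares labels with a much stronger form of access. Let $R(v,M)$ be the posterior variance at $v$ after observing $My$, where $M$ is any matrix with $k$ rows. The rows could be cluster averages or Laplacian eigenvectors.

**Theorem 1.1.** *Given a connected weighted graph and $M\in\mathbb R^{k\times V}$, one can efficiently sample a set $L\subseteq V$ such that*

- $|L|\le k$ *always, and*
- $\mathbb E\,R(v,L)\le184\,R(v,M)$ *for every $v\in V$.*

This determines the optimum from the Laplacian spectrum $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ alone.

**Corollary 1.2.** *For every connected weighted graph and every $k\ge1$,*

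$$\sum_{i>k}\frac1{\lambda_i}\ \le\ \min_{|L|\le k}\sum_vR(v,L)\ \le\ 184\sum_{i>k}\frac1{\lambda_i}.$$

*A set attaining the upper bound can be found deterministically with one eigendecomposition and $O(n^3)$ further arithmetic operations.*

For general Gaussian vectors, the best possible factor in this comparison is $k+1$ (Deshpande et al., 2006). On graphs the dependence on $k$ disappears.

A second algorithm handles arbitrary losses and restrictions on which vertices may be labeled.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Given a connected weighted graph, a nonempty set $F\subseteq V$, a budget $k$, and nondecreasing losses $g_v\ge0$, a deterministic polynomial-time algorithm returns $L\subseteq F$ such that*

- $|L|\le k$, *and*
- $\displaystyle\sum_vg_v\big(R(v,L)/C\big)\le6\min_{L^*\subseteq F,\ |L^*|\le k}\ \sum_vg_v\big(R(v,L^*)\big)$.

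In particular, every $\ell_p$ norm of the variances has an $O(1)$-approximation, including the maximum variance (G-optimality). Both theorems extend to all attractive Gaussian Markov random fields, and Theorem 1.3 extends to noisy labels.

We also give two lower bounds. The second concerns the Ising prior $\Pr(y)\propto\exp(-\mathcal E(y))$ on $\{0,1\}^V$, of which the Gaussian field is the usual relaxation.

**Theorem 1.4** (Hardness of Approximation)**.**

1. *For some $\epsilon>0$, it is NP-hard to approximate $\min_{|L|\le k}\sum_vR(v,L)$ within $1+\epsilon$.*
2. *Fix any $c\ge1$. Under the Ising prior with polynomially bounded integer weights, it is NP-hard to select $k$ labels whose Bayes-optimal expected number of mistakes is within $2^{n^c}$ of the best possible.*

**Technical overview.** Write $r_v=R(v,M)$. We first choose a net $T$ in the resistance metric, so that each $v$ is within $O(r_v)$ of a net point and net points are far apart. The net can have more than $k$ points. The difficulty is to remove the whole surplus in a constant number of rounds, since each round costs a constant factor.

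Call a net point $t$ *redundant* if the other net points together predict it with variance $O(r_t)$. Redundant points might depend on one another, so it is not clear that they can all be removed. Our key claim is that they can. We orient a random spanning tree of the Schur complement on $T$ toward a root. Every point has at most one outgoing edge, and separation makes that edge weak. As a result, the Laplacian restricted to the redundant points is comparable to its diagonal.

We call the other net points *anchors*. A dimension count shows that if there are $k+m$ anchors, the measurements leave a total of $\Omega(m)$ anchors unobserved in a fractional sense. We drop $m$ anchors with proportional probabilities. All of them come from one side of a suitable cut, so the other side still predicts them. For Theorem 1.3, we replace the dimension count by a packing of disjoint cells, which supplies valid inequalities for a linear program.

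**Related work.** The total variance is supermodular, so greedy selection achieves a $1-1/e$ fraction of the best *decrease* in variance (Mahalanabis & Štefankovič, 2012; Ma et al., 2013; Clark et al., 2014). The variance that remains can be $k$ times the optimum, as Section 3 shows. Mussmann (2026) bounds the remaining risk of greedy selection in Bayesian regression through an instance-dependent parameter.

The closest results come from column subset selection. Volume sampling loses $k+1$ against the best rank-$k$ approximation (Deshpande et al., 2006; Belabbas & Wolfe, 2009). With $s\ge k$ columns it loses $(s+1)/(s+1-k)$ (Guruswami & Sinop, 2012). Fornace & Lindsey (2024) develop related bounds for inverse Laplacians. Dolbeault & Cohen (2022) show that $O(k)$ random samples compete with a $k$-dimensional approximation in $L^2$. These results need oversampling to reach a constant, and they control an aggregate error. Our objectives differ from $\Psi$, and we make no claim about approximating it.

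Several of our tools are standard. Nets with individual radii go back to Plesník (1987). Filtering followed by closing some centers is the scheme of Charikar et al. (2002) for $k$-median. Nearly independent sets are used for Laplacian elimination by Kyng et al. (2016). Our use of round-or-cut follows Chakrabarty & Negahbani (2019).

**Roadmap.** Sections 2 and 3 fix notation and define the problem. Section 4 proves the structural lemma behind both algorithms. Sections 5 and 6 prove Theorems 1.1 and 1.3. Section 7 contains the hardness results, and Section 8 treats noise and attractive fields.

## 2. Preliminaries

The facts about electrical networks below can be found in Lyons & Peres (2016).

**Graphs.** Graphs are connected and have positive edge weights, which are rational in statements about polynomial time. The function $\sqrt{\mathcal E}$ is a seminorm that vanishes exactly on constants.

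**Resistances.** For nonempty $L\subseteq V$,

$$R(v,L)=\max\{f(v)^2:\ f|_L=0,\ \mathcal E(f)\le1\}.$$

This is zero for $v\in L$. For other $v$, it is a diagonal entry of the inverse of the Laplacian with the rows and columns of $L$ deleted. We write $R(u,v)=R(u,\{v\})$. Resistance is a metric and contracting $L$ cannot increase it, so

$$R(v,L)\le R(v,t)+R(t,L).\tag{1}$$

**Schur complements.** Fix a nonempty $T\subseteq V$. The minimum-energy extension of $f\in\mathbb R^T$ to $V$ is $\sum_{t\in T}f(t)h_t$, where $h_t\ge0$ and $\sum_th_t=1$. Its energy is

$$\mathcal E_T(f)=\sum_{\{s,t\}\subseteq T}c_{st}(f(s)-f(t))^2$$

for weights $c_{st}\ge0$. These weights define a connected graph $G_T$ with the same resistances on $T$ as $G$. Moreover, $(G_T)_A=G_A$ for $A\subseteq T$. We set

$$d_t=\sum_sc_{st}=\mathcal E(h_t),\qquad D(f)=\sum_{t\in T}d_tf(t)^2.$$

Note that $\mathcal E_T(f)\le2D(f)$. For $S\subseteq T$, the function $f_S\in\mathbb R^T$ equals $f$ on $S$ and zero elsewhere.

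**Random spanning trees.** By Kirchhoff's theorem, a weighted random spanning tree of $G_T$ contains $\{s,t\}$ with probability $c_{st}R(s,t)$. Fix a root, and let $p(s,t)$ be the probability that $t$ is the parent of $s$. Then

$$p(s,t)+p(t,s)=c_{st}R(s,t)\le1,\qquad\sum_tp(s,t)\le1.\tag{2}$$

**Sampling.** Suppose numbers $\pi_a\in[0,1]$ sum to at least an integer $m\ge0$. Then there is a random $m$-element set $U$ with $\Pr(a\in U)\le\pi_a$. To sample it, scale the numbers to sum to $m$, lay them out as consecutive intervals, and take those hit by a uniformly shifted copy of $\mathbb Z$. It follows that, for any nonnegative costs, the $m$ cheapest elements with $\pi_a>0$ cost at most $\sum_a\pi_a\operatorname{cost}(a)$ in total.

## 3. The Gaussian Label Selection Problem

**Definition 3.1** (Posterior Variance)**.** For $M\in\mathbb R^{k\times V}$, let

$$R(v,M)\stackrel{\text{def}}{=}\sup\{f(v)^2:\ Mf=0,\ \mathcal E(f)\le1\}.$$

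If $M\mathbf 1=0$, all these values are infinite and Theorem 1.1 is trivial. We therefore assume $M\mathbf 1\ne0$, so that $\mathcal E$ defines an inner product on $\ker M$. Let $f_1,f_2,\dots$ be an orthonormal basis. Given $My$, the field equals its conditional mean plus $\sum_i\xi_if_i$, with independent standard Gaussians $\xi_i$. Its variance at $v$ is thus $\sum_if_i(v)^2=R(v,M)$.

**Definition 3.2** (Gaussian Label Selection)**.** The input is a graph, a nonempty candidate set $F\subseteq V$, a budget $1\le k\le n$, and nondecreasing losses $g_v:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}$ that can be evaluated in polynomial time. The task is to minimize $\sum_vg_v(R(v,L))$ over nonempty $L\subseteq F$ with $|L|\le k$.

The loss $x^p$ gives the $\ell_p$ norm, and $p=\lceil\log_2n\rceil$ gives the maximum up to a factor of two.

The resistances also have a worst-case meaning. Let $\hat y$ be the harmonic interpolation of any labeling $y$ from $L$. Then $y-\hat y$ vanishes on $L$ and has energy at most $\mathcal E(y)$, so

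$$(y(v)-\hat y(v))^2\le R(v,L)\,\mathcal E(y).$$

For binary $y$, this bounds the error at each vertex by the cut weight.

**A star defeats greedy selection.** We borrow an example that Cohen-Addad et al. (2025) use for $\Psi$. On a unit-weight star with $k$ leaves, labeling all leaves gives total variance $1/k$. Greedy selection starts with the center and ends with total variance $1$.

## 4. Separated Vertices Are Almost Independent

Both algorithms use the following construction.

**Definition 4.1** (Skeleton)**.** The skeleton of $r\in\mathbb R_{\ge0}^V$ with parameter $\alpha>0$ is built as follows.

- (Net). Scan the vertices by nondecreasing $r_v$, starting from $T=\emptyset$. If some $t\in T$ has $R(v,t)\le16r_v/\alpha$, set $t(v)=t$. Otherwise add $v$ to $T$ and set $t(v)=v$.
- (Anchors). With $d_t$ the degrees in $G_T$, let $A=\{t\in T:d_tr_t<\alpha\}$ be the anchors. Let $B=T\setminus A$ be the redundant points.
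- (Sides). Scan $A$ in any order. Place each anchor in the side, $A_1$ or $A_2$, to which it currently has less weight in $G_A$.

Ties are broken by a fixed rule.

**Observation 4.2.** *Every $v$ satisfies $R(v,t(v))\le16r_v/\alpha$ and $r_{t(v)}\le r_v$. For $t\in B$ and $s\in T\setminus\{t\}$, we have $R(s,t)\ge16/d_t$.*

*Proof.* The first statement is immediate. By the scanning order, distinct net points satisfy $R(s,t)>16\max(r_s,r_t)/\alpha$. For $t\in B$ we have $r_t/\alpha\ge1/d_t$. $\square$

The next claim says that all redundant points can be left unlabeled together.

**Claim 4.3.** *If $g\in\mathbb R^T$ is supported on $B$, then $\mathcal E_T(g)\ge D(g)/2$.*

*Proof.* We have $\mathcal E_T(g)=D(g)-2\sum_{\{s,t\}\subseteq B}c_{st}g(s)g(t)$. Split each weight into its two orientations by (2), and use $2|xy|\le4x^2+y^2/4$. Summing over ordered pairs of distinct points of $B$ gives

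$$2\sum_{\{s,t\}\subseteq B}c_{st}|g(s)g(t)|\le\sum_{(s,t)}\frac{p(s,t)}{R(s,t)}\Big(4g(s)^2+\frac{g(t)^2}{4}\Big).$$

For fixed $s\in B$, Observation 4.2 and (2) give $\sum_tp(s,t)/R(s,t)\le d_s/16$. For fixed $t$, we have $\sum_sp(s,t)/R(s,t)\le\sum_sc_{st}\le d_t$. The right side is therefore at most $D(g)/4+D(g)/4$. $\square$

In particular $A\ne\emptyset$, since otherwise $g=\mathbf 1$ would contradict the claim. Next, eliminating $B$ barely changes the degree of an anchor.

**Claim 4.4.** *The degree $d'_a$ of an anchor $a$ in $G_A$ is at least $\frac78d_a$.*

*Proof.* The degree $d_a'$ is the minimum of $\mathcal E_T(\mathbf 1_a+g)$ over $g$ supported on $B$. By Claim 4.3,

$$\mathcal E_T(\mathbf 1_a+g)\ge d_a+\sum_{t\in B}\Big(\frac{d_t}2g(t)^2-2c_{at}g(t)\Big)\ge d_a-2\sum_{t\in B}\frac{c_{at}^2}{d_t}.$$

By (2) and Observation 4.2, $c_{at}\le1/R(a,t)\le d_t/16$. The last sum is thus at most $d_a/16$. $\square$

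We can now leave one whole side unlabeled as well.

**Lemma 4.5.** *Let $i\in\{1,2\}$, and let $f\in\mathbb R^T$ be supported on $B\cup A_i$. Then*

$$D(f_A)\le4\,\mathcal E_T(f)\qquad\text{and}\qquad D(f_B)\le30\,\mathcal E_T(f).$$

*Proof.* Let $b_a$ be the weight in $G_A$ from $a$ to anchors scanned before it. At most $b_a/2$ of this weight stays in the side of $a$. The weight to later anchors is $d_a'-b_a$.

For each edge inside $A_i$, with later endpoint $a$ and earlier endpoint $a'$, use

$$2|f(a)f(a')|\le\sqrt2f(a)^2+f(a')^2/\sqrt2.$$

Summing gives

$$\mathcal E_T(f)\ge\mathcal E_A(f|_A)\ge\sum_{a\in A_i}\Big(d_a'-\frac{\sqrt2\,b_a}2-\frac{d_a'-b_a}{\sqrt2}\Big)f(a)^2=\Big(1-\frac1{\sqrt2}\Big)\sum_{a\in A_i}d_a'f(a)^2.$$

The first bound follows from Claim 4.4 and $\frac78(1-1/\sqrt2)>\frac14$.

Consequently $\mathcal E_T(f_A)\le2D(f_A)\le8\mathcal E_T(f)$. Since $f_B=f-f_A$, Claim 4.3 and the triangle inequality yield

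$$D(f_B)\le2\mathcal E_T(f_B)\le2(1+\sqrt8)^2\,\mathcal E_T(f)\le30\,\mathcal E_T(f).\qquad\square$$

## 5. Labels Match Linear Measurements

**Algorithm.** We label all anchors except a random subset of one side.

> **Algorithm 1** Select$(G,M)$
>
> 1. Set $r_v=R(v,M)$ and build the skeleton of $r$ with $\alpha=1/4$.
> 2. Set $m=\max(0,|A|-k)$, and $\pi_a=4d_ar_a$ for $a\in A$.
> 3. Take the side $A_i$ with the larger sum of $\pi_a$. Sample $U\subseteq A_i$ with $|U|=m$ and $\Pr(a\in U)\le\pi_a$.
> 4. Return $L=A\setminus U$.

**Analysis.** The definition of an anchor gives $\pi_a<1$. The next lemma gives $\sum_{a\in A}\pi_a\ge2m$, so step 3 is possible.

**Lemma 5.1.** *For $r_v=R(v,M)$ and any $\alpha$, the skeleton satisfies $|A|-k\le2\sum_{a\in A}d_ar_a$.*

*Proof.* The span of $\{h_a:a\in A\}$ has dimension $|A|$. Its intersection with $\ker M$ therefore has dimension $q\ge|A|-k$. Let $f_1,\dots,f_q$ be an $\mathcal E$-orthonormal basis of the intersection. Extending it to a basis of $\ker M$ shows that $\sum_jf_j(a)^2\le r_a$.

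Each $f_j$ is the minimum-energy extension of a function on $T$ supported on $A$. Hence

$$q=\sum_j\mathcal E(f_j)\le2\sum_j\sum_{a\in A}d_af_j(a)^2\le2\sum_{a\in A}d_ar_a.\qquad\square$$

*Proof of Theorem 1.1.* The algorithm returns $\min(|A|,k)$ vertices. Suppose $f$ vanishes on $L$ and $\mathcal E(f)\le1$. Its restriction to $T$ is supported on $B\cup A_i$ and has $\mathcal E_T$-energy at most $1$. Lemma 4.5 gives

$$R(t,L)\le30/d_t\le120\,r_t\quad(t\in B),\qquad R(a,L)\le4/d_a\quad(a\in U).$$

Anchors outside $U$ are labeled, so $\mathbb E\,R(a,L)\le16r_a$ for every anchor. By (1) and Observation 4.2,

$$\mathbb E\,R(v,L)\le64r_v+120r_{t(v)}\le184\,r_v.\qquad\square$$

*Proof of Corollary 1.2.* Extra labels never hurt, so for the lower bound take $|L|=k$. By Cauchy interlacing, the $j$-th smallest eigenvalue of the Laplacian with $L$ deleted is at most $\lambda_{j+k}$. The trace of its inverse is therefore at least $\sum_{i>k}1/\lambda_i$.

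For the upper bound, let $\varphi_1,\dots,\varphi_n$ be orthonormal eigenvectors, and let $M$ have rows $\varphi_1,\dots,\varphi_k$. Then $r_v=\sum_{i>k}\varphi_i(v)^2/\lambda_i$, so $\sum_vr_v=\sum_{i>k}1/\lambda_i$.

In the preceding proof, dropping $a$ adds $(4/d_a)\cdot|\{v:t(v)=a\}|$ to the upper bound on total variance. These costs are additive. Dropping the $m$ cheapest anchors of $A_i$ thus achieves the bound deterministically. The resistances and both Schur complements take $O(n^3)$ operations. $\square$

*Remark 5.2.* Theorem 1.1 needs randomness. On the star with $k$ leaves, measure the center and the $k-1$ differences of consecutive leaves. The variance is then $0$ at the center and $1/k$ at each leaf. Any $k$ labels that include the center leave variance $1$ at some leaf.

A little augmentation removes the randomness. For $0<\epsilon\le1$, take $\alpha=\epsilon/4$ and label all anchors. Lemma 5.1 gives $|A|\le(1+\epsilon)k$. Claim 4.3 and (1) give $R(v,A)\le72R(v,M)/\epsilon$ for all $v$.

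## 6. Round-or-Cut Handles Arbitrary Losses

For general losses, the spectrum does not provide good targets $r_v$. We obtain them from a linear program instead. An anchor may also lie outside $F$, in which case several nearby labels may have to stand in for it. Throughout this section, $\alpha=1/16$ and $1/0=\infty$.

**Cells.** Fix a skeleton. The cell of an anchor $a$ is $C_a=\{v:h_a(v)>1/2\}$. Each cell contains its anchor, and the cells are disjoint. Let $\mathcal E^a$ be the energy of the edges inside $C_a$. For $J\subseteq C_a$, define

$$\operatorname{cap}_a(J)=\min\{\mathcal E^a(f):\ f(a)=1,\ f|_J=0\},$$

with value $\infty$ if $a\in J$. Minimizers can be taken with values in $[0,1]$.

Labels outside a cell are of limited use to its anchor.

**Claim 6.1.** *Every nonempty $L$ satisfies $1/R(a,L)\le4d_a+\operatorname{cap}_a(L\cap C_a)$.*

*Proof.* We may assume $a\notin L$. The function $f_1=\max(2h_a-1,0)$ is supported on $C_a$ and has energy at most $4d_a$. Let $f_2$ attain $\operatorname{cap}_a(L\cap C_a)$. Set $f=\min(f_1,f_2)$ on $C_a$ and $f=0$ elsewhere. Then $f(a)=1$ and $f|_L=0$.

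Across an edge inside $C_a$, the function $f$ changes by at most the larger of the changes of $f_1$ and $f_2$. Across any other edge, it changes by at most the change of $f_1$. Hence $\mathcal E(f)\le\mathcal E(f_1)+\mathcal E^a(f_2)$. $\square$

**Claim 6.2.** *For $1\le j\le k$, one can compute $J_a^j\subseteq F\cap C_a$ with $|J_a^j|\le j$ such that*

- $\operatorname{cap}_a(J_a^j)\ge\frac12\operatorname{cap}_a(J)$ *for all $J\subseteq F\cap C_a$ with $|J|\le j$, and*
- $\operatorname{cap}_a(J_a^{\lceil j/2\rceil})\ge\frac12\operatorname{cap}_a(J_a^j)$.

*Proof.* If $a\in F$, take $J_a^j=\{a\}$. Otherwise $\operatorname{cap}_a$ is finite and monotone on subsets of $F\cap C_a$, and it vanishes on $\emptyset$.

It is also submodular. If $f,f'$ are minimizers for $J,J'$, then $\min(f,f')$ is feasible for $J\cup J'$ and $\max(f,f')$ is feasible for $J\cap J'$. On each edge, their energies sum to at most those of $f$ and $f'$.

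Let $J_a^j$ be the greedy set after $j$ steps. The first property follows from the $1-1/e$ guarantee of Nemhauser et al. (1978). The second holds because greedy increments do not increase. $\square$

**The relaxation.** Every positive value $R(v,L)$ lies between $1/w(E)$ and $n/w_{\min}$. Let $\Theta$ consist of $0$ and the powers of two between $1/(2w(E))$ and $n/w_{\min}$. Let $\theta_v(L)$ be $R(v,L)$ rounded down to $\Theta$, so that

$$\theta_v(L)\le R(v,L)\le2\theta_v(L).$$

For an anchor $a$ and $\theta\in\Theta$, we define a label requirement $n_a(\theta)$.

- If $d_a\theta\ge1/16$, then $n_a(\theta)=0$.
- Otherwise $n_a(\theta)$ is the least $j\in\{1,\dots,k\}$ with $\operatorname{cap}_a(J_a^j)\ge1/(8\theta)$, or $2k$ if there is no such $j$.

The function $n_a$ is nonincreasing.

The linear program has one probability distribution on $\Theta$ for each vertex $v$. We write $\rho_v$ for a random variable with this distribution. For a target value $Z$, the constraints are

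$$\sum_v\mathbb E\,g_v(\rho_v)\le Z,\tag{3}$$

$$\Pr(\rho_u\ge\theta)\le\Pr\big(2\rho_v+R(u,v)\ge\theta\big)\qquad(u,v\in V,\ \theta\in\Theta),\tag{4}$$

$$\sum_{a\in A}\mathbb E\,n_a(\rho_a)\le k\qquad\text{for the skeleton of every }r\in\Theta^V.\tag{5}$$

**Lemma 6.3.** *Let $L\subseteq F$ with $1\le|L|\le k$. The point masses $\rho_v=\theta_v(L)$ satisfy (4) and (5).*

*Proof.* Constraint (4) follows from (1). The cells are disjoint, so for (5) it suffices to show $n_a(\theta)\le|L\cap C_a|$, where $\theta=\theta_a(L)$.

This is trivial if $d_a\theta\ge1/16$. If $\theta=0$, then $a\in L$ and $n_a(\theta)=1$. In the remaining case, Claim 6.1 gives

$$\operatorname{cap}_a(L\cap C_a)\ge\frac1{2\theta}-4d_a\ge\frac1{4\theta}.$$

Thus $j=|L\cap C_a|$ is positive, and $\operatorname{cap}_a(J_a^j)\ge1/(8\theta)$ by Claim 6.2. $\square$

**Rounding.** Only one constraint of type (5) is needed to round a given point.

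**Lemma 6.4.** *Suppose the distributions satisfy (3) and (4). Let $r_v$ be the least $\theta\in\Theta$ with $\Pr(\rho_v\le\theta)\ge3/4$, and suppose (5) holds for the skeleton of $r$. Then one can compute $L\subseteq F$ with $|L|\le k$ and*

$$\sum_vg_v\big(R(v,L)/2^{18}\big)\le6Z.$$

*Proof.* We choose the labels, bound the variances on the net, and then bound the loss.

*Choosing the labels.* For each anchor let $j_a=n_a(r_a)\ge1$. Monotonicity gives $\mathbb E\,n_a(\rho_a)\ge\frac34j_a$, so (5) rules out $j_a=2k$. Put

$$\ell_a=\lceil j_a/2\rceil,\qquad q_a=\begin{cases}\Pr(d_a\rho_a\ge1/16)&\text{if }j_a=1,\\0&\text{otherwise.}\end{cases}$$

Since $d_ar_a<1/16$, we have $q_a\le1/4$. We also have $\mathbb E\,n_a(\rho_a)\ge\ell_a-q_a$. For $j_a=1$ this follows from the definition of $n_a$, and for $j_a\ge2$ from $\lceil j_a/2\rceil\le\frac34j_a$.

By (5), the surplus $m=\max(0,\sum_a\ell_a-k)$ is at most $\sum_aq_a$. Hence the numbers $\pi_a=2q_a$ sum to at least $m$ on some side $A_i$. Let $U\subseteq A_i$ consist of $m$ anchors with $q_a>0$, to be specified below, and set

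$$L=\bigcup_{a\in A\setminus U}J_a^{\ell_a}.$$

Then $1\le|L|\le k$.

*Variances on the net.* Let $f|_L=0$ and $\mathcal E(f)\le1$. For $a\in A\setminus U$, Claim 6.2 gives $\operatorname{cap}_a(J_a^{\ell_a})\ge1/(16r_a)$. Therefore

$$f(a)^2\le16r_a\,\mathcal E^a(f).$$

Since $16d_ar_a<1$ and the cells are disjoint, $D(f_{A\setminus U})\le1$. The triangle inequality now gives $\mathcal E_T(f_{B\cup U})\le(1+\sqrt2)^2\le6$. Applying Lemma 4.5 to $f_{B\cup U}$, we conclude that

$$R(t,L)\le\begin{cases}16r_t&t\in A\setminus U,\\180/d_t\le2880r_t&t\in B,\\24/d_t&t\in U.\end{cases}$$

*The loss.* By (1), $R(v,L)\le256r_v+R(t(v),L)$. Call $v$ *close* to an anchor $a$ if $t(v)=a$ and $d_ar_v<2^{-13}$. If $v$ is close to $a\in U$, then $R(v,L)\le25/d_a$. Every other vertex has

$$R(v,L)\le(256+24\cdot2^{13})r_v\le2^{18}r_v.$$

For anchors with $q_a>0$, define $\operatorname{cost}(a)=\sum_{v\text{ close to }a}g_v(1/(64d_a))$. Then

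$$\sum_vg_v\big(R(v,L)/2^{18}\big)\le\sum_vg_v(r_v)+\sum_{a\in U}\operatorname{cost}(a).$$

The first sum on the right is at most $4Z$, because $\Pr(\rho_v\ge r_v)\ge1/4$.

For the second sum, let $v$ be close to an anchor $a$ with $q_a>0$. Then $R(a,v)<1/(32d_a)$. Apply (4) at the least $\theta\in\Theta$ with $\theta\ge1/(16d_a)$. This gives

$$q_a\le\Pr\big(\rho_v\ge1/(64d_a)\big).$$

Hence $\sum_a\pi_a\operatorname{cost}(a)\le2Z$. Taking $U$ to be the $m$ cheapest eligible anchors bounds the second sum by $2Z$. $\square$

*Proof of Theorem 1.3.* For a given $Z$, run the ellipsoid method on (3)–(5) (Grötschel et al., 1988). There are polynomially many variables, and every constraint has polynomial encoding length.

At each queried point, check that it describes distributions satisfying (3) and (4). Then check the single constraint (5) named in Lemma 6.4. Either we find a violated constraint, or we round the point and stop. In polynomial time, we thus obtain a set as in Lemma 6.4 or learn that the program is infeasible.

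Let $L^*$ be optimal. By Lemma 6.3, the procedure succeeds whenever $Z\ge Z^*=\sum_vg_v(\theta_v(L^*))$, and $Z^*$ is at most the optimum. The values $g_v(\theta)$ have a common denominator $N$ of polynomial bit length. Binary search over multiples of $1/N$ therefore finds a successful $Z\le Z^*$. This proves the theorem with $C=2^{18}$. $\square$

## 7. Hardness of Approximation

The first part uses independent sets, as in the hardness proofs of Mahalanabis & Štefankovič (2012) and Cohen-Addad et al. (2025).

*Proof of Theorem 1.4, part 1.* For some $\gamma>0$, it is NP-hard to decide whether a cubic graph has an independent set of a given size $s$, or none larger than $(1-\gamma)s$ (Alimonti & Kann, 2000). Set $k=n-s$. In the first case, labeling the complement of the independent set gives total variance $s/3$.

For any $L$, the test function $\mathbf 1_v$ shows that each unlabeled $v$ has variance at least $1/3$. If $v$ has an unlabeled neighbor $u$, the function $\mathbf 1_v+\frac13\mathbf 1_u$ improves this to $3/8$. In the second case, at least $\gamma s$ unlabeled vertices have such a neighbor. The total variance is then at least $s/3+\gamma s/24$.

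If the graph is disconnected, join its components in a path by edges of a small constant weight $\delta$. The upper bound survives, and the lower bounds lose a factor $1+O(\delta)$. $\square$

*Proof of Theorem 1.4, part 2.* We may take $c$ to be an integer. We reduce from minimum bisection (Garey et al., 1976). Given a graph $H$ on an even number $N\ge4$ of vertices and an integer $b\le N^2$, the question is whether some bisection cuts at most $b$ edges.

Let $K=4N^2$ and $\tau=KN/2+4b+2$. Give the edges of $H$ weight $4$, and join a new vertex $x$ to every vertex of $H$ with weight $K$. Add a separate star with center $x'$ and four edges of weight $\tau/2$. The budget is $k=n-1$.

Let $y^v$ denote $y\in\{0,1\}^V$ with the label of $v$ flipped, and define

$$\eta(v)=\min_y\max\{\mathcal E(y),\mathcal E(y^v)\}.$$

Then $\eta(x')=\tau$. Taking $y$ constant shows that $\eta(v)\le\tau-2$ for $v\notin\{x,x'\}$. Finally,

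$$\eta(x)=\min_{S\subseteq V(H)}\Big(K\max(|S|,N-|S|)+4\operatorname{cut}_H(S)\Big)=\frac{KN}2+4\operatorname{bis}(H),$$

where $\operatorname{bis}(H)$ is the minimum bisection size. The last equality holds because an unbalanced $S$ pays an extra $K$, while $4\operatorname{bis}(H)\le N^2$. So $\eta$ has a unique maximizer, with margin at least $2$. It is $x'$ if $\operatorname{bis}(H)\le b$, and $x$ otherwise.

Now multiply all weights by $\beta=n^c+n$, and join $x$ to $x'$ with weight $1$. Let $\mathcal Z$ be the partition function. The Bayes error at $v$, given all other labels, is

$$\frac12\sum_y\min\{\Pr(y),\Pr(y^v)\}\ \in\ \Big[\frac{e^{-\beta\eta(v)-1}}{\mathcal Z},\ \frac{2^ne^{-\beta\eta(v)}}{\mathcal Z}\Big].$$

Fewer labels can only increase this error. Omitting any vertex other than the maximizer therefore loses a factor of at least $e^{2\beta-1}2^{-n}>2^{n^c}$. Hence a $2^{n^c}$-approximation reveals the maximizer and decides the instance. $\square$

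The errors in this reduction are exponentially small. It does not rule out additive guarantees or resource augmentation.

## 8. Generalizing to Noise and Attractive Fields

A centered Gaussian vector $X\in\mathbb R^V$ is *attractive* if its precision matrix $Q$ is positive definite with nonpositive off-diagonal entries. Regularized Laplacians are the main example.

**Theorem 8.1.** *Theorems 1.1 and 1.3 hold for the posterior variances of every attractive Gaussian vector. Theorem 1.3 also holds when labeling $v$ reveals $X_v$ plus independent Gaussian noise of a given variance $\sigma_v^2$.*

*Proof.* The inverse of $Q$ is entrywise nonnegative, so $u=Q^{-1}\mathbf 1$ is positive. The vector $Y_v=X_v/u_v$ has precision $\operatorname{diag}(u)\,Q\operatorname{diag}(u)$, whose row sums are $u_v$.

Form a graph with weights $-u_vu_{v'}Q_{vv'}$, and join a new vertex $z$ to each $v$ with weight $u_v$. Then $Y$ is the Gaussian field of this graph conditioned on $y(z)=0$. Rescaling coordinates preserves the inequality in Theorem 1.1, and in Theorem 1.3 it can be absorbed into the losses.

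For Theorem 1.1, add $y(z)$ as measurement number $k+1$. Its posterior variance is zero, so the sampled set contains $z$ almost surely. It contains at most $k$ other vertices.

For Theorem 1.3, use budget $k+1$ and make $z$ a candidate. Give $z$ loss zero at variance zero, and loss greater than $6\sum_vg_v(\operatorname{Var}X_v)$ at every positive variance. This forces $z$ into the output.

To model noise $\sigma_v>0$, attach a pendant vertex to $v$ with weight $u_v^2/\sigma_v^2$. Its value is $Y_v$ plus independent noise of variance $\sigma_v^2/u_v^2$. Give it zero loss, and make it a candidate in place of $v$. $\square$

Taking the measurements to be the top $k$ eigenvectors of the covariance gives a statement about Nyström approximation.

**Corollary 8.2.** *Let $\Sigma$ be the covariance of an attractive Gaussian vector, with eigenvalues $\nu_1\ge\dots\ge\nu_n$. For every $k$, some set $L$ of at most $k$ indices satisfies*

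$$\operatorname{tr}\big(\Sigma-\Sigma_{V,L}\Sigma_{L,L}^{-1}\Sigma_{L,V}\big)\le184\sum_{i>k}\nu_i.$$

## 9. Conclusion

For Gaussian fields on graphs, observing individual vertices costs only a constant factor compared with arbitrary linear measurements, and no extra observations are needed. The standard variance criteria have constant-factor approximations under the same budget. For total variance, this is best possible up to the value of the constant unless P = NP.

We have not optimized the constants. The best one in Corollary 1.2 is at least $2$, as the complete graph with $k=1$ shows, and its true value is open. It would also be useful to have a near-linear-time algorithm and to allow labels with different costs.
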